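# Gradient-free distributed resource allocation under memory faults at a rate independent of the network size

Claude

*Autonomous unpublished manuscript*

Abstract— **We study convex resource allocation with box constraints in a synchronous network where errors never stop. In every round, each agent may, with probability $\varepsilon$, have its entire memory and its outgoing messages overwritten by an adversary. For strongly connected digraphs with balanced integer weights and bounded weighted degree, we give a single constant step-size rule that tolerates a fault rate independent of the number of agents. From any initial state, and at each time after a polynomial transient, each agent is within $\delta$ of a fixed $\delta$-accurate solution with probability $1-O(\varepsilon)$. The agents use exact evaluations of their own Lipschitz costs, read-only random seeds, and an upper bound $n$ on the network size. They do not know the topology, and each stores $\mathrm{polylog}(n/\delta)$ numbers. The guarantee holds with high probability over the seeds, on networks with at least $\mathrm{polylog}(n/\delta)$ agents. For any fixed $\gamma\in(0,1)$, large $n$, and $\delta\ge1/n$, a second rule covers unbalanced bounded-degree digraphs with at least $n^\gamma$ agents, using $O(n^\gamma\delta^{-8})$ numbers per agent. We also show that linear algorithms of bounded gain have no such property, and that the first result fails without a degree bound. The constants are far from practical.**

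## I. Introduction

A distributed allocation algorithm should scale to large networks and should withstand errors in communication and computation. These two goals are usually treated separately. Robustness is shown by letting the errors end and proving that the network then recovers. But if each of $N$ agents errs with a small fixed probability, about $\varepsilon N$ errors occur in every round. A large network never has the quiet period that such a proof needs.

Consider the gradient-free algorithm of Ramírez-Llanos and Martínez [1], designed for dispatch with unknown costs over weight-balanced digraphs. It recovers from temporary errors in the allocations. However, the sum of its estimator states is conserved and must be zero, so one error in an estimator state shifts the allocated total permanently. Removing this conserved quantity is not enough. An agent's optimal share depends on distant data, and any fixed path through space and time that is much longer than $1/\varepsilon$ probably meets a fault. We ask whether agents that have no reliable working memory, and no map of the network, can still hold a nearly optimal allocation at a fault rate that does not shrink with $N$.

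*Literature review.* The algorithms in [2], [3] allow infeasible starting allocations, and those in [4] allow arbitrary internal states. As in self-stabilization [5], their convergence theorems concern a fault-free tail of the run. Byzantine optimization [6], [7] treats a fixed set of bad agents under connectivity conditions that exclude, for example, rings. Continuing random corruption is handled in [8] with a reliable coordinator, and in [9], [10] with noisy transmissions between processors whose memories are reliable.

Closest to our fault model are the reliable cellular automata of Tsirelson [11], Gács [12], and Toom [13]; see [14] for other regular tessellations. They preserve suitably prepared information on a known regular structure. Here the digraph is arbitrary and unknown, its neighborhoods may grow exponentially, and the initial state must be forgotten. For permanent faults, reliable communication among most nodes is obtained on expanders in [16] and on grids in [17].

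We borrow several ideas. Relaying along many paths and explaining disagreements by a small fault set goes back to Dolev [15] and Upfal [16]. Our contours are of the kind used by Toom [13]. Running all time shifts of a procedure in parallel, so that no clock is needed, is related to a device in [18]. The price update is a dual form of the method in [19]. Visit counts for random walks on balanced digraphs are studied in [20], and estimating sums through minima of exponential variables is taken from [21].

*Statement of contributions.* Theorem 1 gives a size-independent fault tolerance with polylogarithmic memory. It applies to all sufficiently large strongly connected digraphs with balanced integer weights and bounded weighted degree. All agents run the same time-invariant code with private random seeds. There is no leader, round counter, precomputed route, or fault-free setup phase. We are not aware of an earlier guarantee of this kind, even for distributed averaging. The main technical step is to build long reliable routes in an unknown digraph while the routing decisions are themselves being corrupted. Theorem 2 removes the balance assumption, at the cost of memory $O(n^\gamma\delta^{-8})$. Propositions 1 and 2 give the two negative results.

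## II. Preliminaries

This section describes the networks, the faults, and a decoding rule.

### A. Notation and graph-theoretic notions

Fix an integer $\Delta\ge2$. A *network* is a strongly connected directed multigraph on a set $\mathcal V$ of $N$ agents, with in- and out-degrees at most $\Delta$ and a designated self-loop at each agent. Messages follow the arcs. Each agent numbers its input and output ports and may send different messages on different ports.

A multigraph is *balanced* if each vertex has equal in- and out-degree. For such multigraphs, weak and strong connectivity coincide. We pad a balanced network with self-loops so that all degrees equal $\Delta$. Every strongly connected weight-balanced digraph with integer weights and weighted degree less than $\Delta$ gives such a network, as does every connected undirected graph of degree less than $\Delta$.

A *trail* is a walk with no repeated arc. Because of the self-loops, at most $\Delta^\rho$ agents lie within $\rho$ arcs upstream of a given agent, and likewise downstream. Constants in $O(\cdot)$ depend only on $\Delta$ unless stated otherwise.

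### B. Faults as a stochastic difference inclusion

In round $t\ge1$, each agent reads the messages sent in round $t-1$, updates its state, and sends messages. Let $F\subset\mathcal V\times\mathbb Z_{>0}$ be a random set of *faults*. The state of agent $i$, which includes its allocation $p_i(t)$, obeys

$$\mathbf x_i(t)\in\begin{cases}\{\Phi_i(\mathbf x_i(t-1),\text{messages received})\},&(i,t)\notin F,\\ \text{the whole state space},&(i,t)\in F.\end{cases}$$

If $(i,t)\in F$, we say that $i$ is *hit*, and its outgoing messages are arbitrary too. Nobody is told of a hit. The initial state is arbitrary. Only the code, the seed, and the local problem data are incorruptible.

*Definition 1: (Fault rate):* $F$ has *rate* $\varepsilon$ if $\mathbb P(S\subset F)\le\varepsilon^{|S|}$ for every finite set $S$. •

Independent faults are a special case. Once the seeds are fixed, every exceptional event in Section IV depends only on $F$. The adversary may therefore choose the corrupted values knowing the seeds and the entire future.

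The *weight* of a family of finite sets $S$ is $\sum_S\varepsilon^{|S|}$. It bounds the probability that $F$ contains a member of the family.

### C. Contours and decoding

Consider the triangle of *cells* $(h,c)$ with $0\le c\le h\le\ell$. Row $\ell$ is its *base*. A *path* goes from $(0,0)$ to the base by steps $(1,0)$ and $(1,1)$.

A *dual walk* moves on the points $(h,c\pm\frac12)$ by steps $(1,0)$, $(-1,-1)$, and $(0,1)$. A step of the last kind crosses one cell. A *contour* is the set of cells crossed by a self-avoiding dual walk from $(0,-\frac12)$ to $(0,\frac12)$. If it has $m$ cells, the walk has $m-1$ steps of each of the first two kinds. Hence there are at most $27^m$ contours with $m$ cells, and they lie in rows $h\le m-1$.

A set of cells is *thin* if it contains fewer than half of the cells of every contour. Suppose each path carries a real value. The *decoded value* is the largest of these values $y$ such that some thin set meets all paths with value less than $y$. The smallest value always qualifies.

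*Lemma 1: (Decoding):* Let $X$ be thin and let $J$ be an interval. If every path avoiding $X$ carries a value in $J$, then the decoded value lies in $J$. •

*Proof:* We first show that a set $Z$ meeting all paths contains a contour. Call a cell blocked if every continuation from it to the base meets $Z$. We claim that for each blocked $(h,c)$, some dual walk from $(h,c-\frac12)$ to $(h,c+\frac12)$ crosses only cells of $Z$.

If $(h,c)\in Z$, one step suffices. Otherwise $h<\ell$, and both $(h+1,c)$ and $(h+1,c+1)$ are blocked. Take a step $(1,0)$, then the two walks given by induction from the base, then a step $(-1,-1)$. This proves the claim. Applying it at $(0,0)$ and erasing loops gives a contour.

Consequently, a union of two thin sets cannot meet all paths. In particular, some path avoids $X$. The least value on such paths lies in $J$ and qualifies, by means of $X$. If a value above $J$ qualified by means of a thin set $X'$, then $X\cup X'$ would meet all paths, which is impossible. ∎

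## III. Problem Statement, Solution Approach, and Algorithm

### A. Problem statement and solution approach

As in [1], the problem is

$$f^*=\min\Big\{\sum_i f_i(p_i)\;:\;\sum_i p_i=\sum_i u_i,\quad \underline p_i\le p_i\le\overline p_i\Big\}.\tag{1}$$

*Assumption 1: (Problem data):* Problem (1) is feasible. Units are chosen so that $u_i,\underline p_i,\overline p_i\in[0,1]$ and each $f_i$ is convex and $1$-Lipschitz on its box. Agent $i$ knows $u_i,\underline p_i,\overline p_i$. In any round in which it is not hit, it can evaluate $f_i$ exactly at points of its box. •

Fix $\delta\in(0,\frac12]$. A *$\delta$-solution* is a point $p^\circ$ in the boxes with

$$\Big|\sum_i(p_i^\circ-u_i)\Big|\le\delta N,\qquad \sum_i f_i(p_i^\circ)\le f^*+\delta N.$$

Put $\kappa=\delta/5$. Let $\hat f_i$ be the linear interpolant of $f_i$ on $\lceil2/\delta\rceil$ equal pieces of the box, plus $\kappa p^2/2$. Then $f_i\le\hat f_i\le f_i+\delta$. The *response* to a price $\lambda$ is

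$$\phi_i(\lambda)=\operatorname*{argmin}_{p\in[\underline p_i,\overline p_i]}\ \hat f_i(p)-\lambda p .$$

It is nondecreasing and $\kappa^{-1}$-Lipschitz, with $\phi_i(-2)=\underline p_i$ and $\phi_i(2)=\overline p_i$. The slope of each piece is a two-point difference, so bisection over the pieces computes $\phi_i(\lambda)$ with $O(\log(1/\delta))$ evaluations.

*Lemma 2: (From prices to solutions):* Let $p_i^\circ=\phi_i(\lambda^*)$ and $B=\sum_i(p_i^\circ-u_i)$. If $|B|\le\delta N$ and $\lambda^*B\le0$, then $p^\circ$ is a $\delta$-solution. •

*Proof:* For a solution $p^*$ of (1),
$$\sum_i f_i(p_i^\circ)\le\sum_i\hat f_i(p_i^\circ)\le\sum_i\hat f_i(p_i^*)+\lambda^*B\le f^*+\delta N.\qquad∎$$

No agent can store a price for long, so prices are kept in transit and protected at two scales. Short *links* use Lemma 1. They are reliable enough for the agents to recognize and discard walks caught in short cycles. Long *routes* are random concatenations of links. They spend little time near any one agent, so a median over staggered transmissions removes the remaining errors.

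### B. Proposed algorithm

Let the network be balanced, and let $n\ge N$ be known. With $\nu_0$ a large constant depending on $\Delta$, set

$$\nu=\max\{\nu_0,\lceil\log_2(n/\delta)\rceil\},\qquad \rho=\lfloor\tfrac15\log_\Delta\nu\rfloor,\qquad L=\nu^{10},$$
$$M=3\nu\Delta^\rho,\qquad d=M\Delta,\qquad \alpha=\kappa^4/(6n^2).$$

Each agent's seed consists of the following independent uniform choices:

- a label in $[0,1]$;
- $M$ bijections from its input ports to its output ports, called *pairings*;
- $L$ orderings of the $d$ pairs (pairing index, output port).

*Relaying.* Consider a walk $v_\ell\to\dots\to v_0$, with $\ell\le\rho$, along which agents forward by read-only instructions. Each agent keeps what it originates or receives for four rounds and passes on all four versions. Thus $v_0$ holds one version of the message of $v_\ell$ for each sequence of hop delays in $\{1,2,3,4\}^\ell$.

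A *schedule* is a sequence $0=o_0<o_1<\dots<o_\ell$ with increments in $\{1,2,3\}$. For decoding at round $t$, identify cell $(h,c)$ with agent $v_h$ at round $t-o_h-c$. Each path then selects one version, and $v_0$ can apply the decoding rule.

A cell is *spoiled* if its agent is hit in its round or in one of the next three. A path with no spoiled cell delivers what $v_\ell$ originated in the round of the path's base cell.

*Links.* For each $k\le M$, the agents' $k$-th pairings split the arcs into cycles. Messages are relayed for up to $\rho$ arcs along these cycles. A *link* consists of an index $k$ and $\rho$ consecutive arcs on one of its cycles of length at least $\rho$. At most $d$ links begin, and at most $d$ end, at any agent.

On each arc, the sender originates the arc's name, which is its own label and output port number. For each $k$ and each input port, an agent decodes the names of the last $\rho$ arcs. If they are distinct, it concludes that a link ends at this port and that another begins at the paired output port. This test is repeated in every round.

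*Packets.* A *packet with stamp $s$* consists of $\rho+1$ copies of a number, with copy $j\in\{0,\dots,\rho\}$ computed in round $s+j$. A new packet begins in every round. Agents handle only the index $j$ and never need to know $s$.

A packet can cross a link with delay $2\rho+\sigma$, where $\sigma\in\{0,1\}$. To form copy $j$ of stamp $s$, the receiver uses a schedule with $o_\rho=\rho+j+\sigma$. Base cell $(\rho,c)$ is then the round in which the sender computed copy $\rho-c$ of stamp $s-2\rho-\sigma$. The receiver assigns that copy to each path ending at this cell, and decodes.

*Routes.* For each $h\le L$, an agent matches its incoming links, taken in a fixed order, to its outgoing links, taken in its $h$-th random order. Starting from any link and applying matchings $1,\dots,L$ gives a sequence of $L+1$ links. This sequence is a *route*, and so is its truncation to $L$ links. Each link occupies each position in exactly one sequence, so a route is identified locally by a link, a position, and its length.

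A route carries $L$ separate *tracks* $a=0,\dots,L-1$. Track $a$ uses $\sigma=1$ on the first $a$ links and $\sigma=0$ afterwards.

**Algorithm 1** One round of the RELAYED PRICE algorithm for agent $i$

1. Relay all messages, and determine the links that begin and end at $i$.
2. For each copy index $j=0,\dots,\rho$:
   - Decode all tracks on all incoming links. Place those whose routes continue on the matched outgoing links.
   - For each of the $d_i$ routes ending at $i$, take the lower median of its $L$ tracks. Let $z_i$ be the average of these medians.
   - Place the following price on every track of every route starting at $i$:
$$x_i=\operatorname{proj}_{[-3,3]}\Big(z_i-\frac{\alpha}{d_i}\big(\phi_i(z_i)-u_i+\kappa z_i\big)\Big).\tag{2}$$
3. Set $p_i=\phi_i(z_i)$, using copy $j=0$.

An agent that finds no link sets $z_i=x_i=0$.

*Remark 1:* Each register holds a label, a port number, a price, or an allocation. An agent needs $O(d\,4^\rho\rho L^2)=O(\nu^{22})$ registers and makes $O(\log\nu\,\log(1/\delta))$ cost evaluations per round. One decoding by exhaustive search takes $2^{O(\log^2\nu)}$ operations. •

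## IV. Stability Analysis

We treat short walks, the seeds, the routes, and the price update in turn. We then turn to unbalanced networks.

### A. Short walks

This subsection applies to any network and any $\rho\ge1$. A walk of at most $\rho$ arcs is *admissible* if no agent appears on it more than $\Delta+2$ times.

Round $t>4\rho$ is *clear* at $i$ if fewer than a quarter of the cells of each contour are spoiled, for every admissible walk ending at $i$ and every schedule. Since $\{(0,0)\}$ is a contour, $i$ is not hit in a clear round. A window of consecutive rounds is *jammed* at $i$ if at least a quarter of its rounds are not clear at $i$.

*Lemma 3: (Transmission along a short walk):* Suppose $v_0$ decodes along an admissible walk in a clear round. The result lies in an interval $J$ in each of the following cases:

(a) the numbers originated at unspoiled base cells lie in $J$;

(b) the window of base rounds is not jammed at $v_\ell$, and the numbers originated in its clear rounds lie in $J$. •

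*Proof:* In case (a), the spoiled cells form a thin set, and Lemma 1 applies. In case (b), add the base cells whose rounds are not clear at $v_\ell$. There are fewer than $(\ell+1)/4$ of them, and a contour that meets the base has at least $\ell+1$ cells. The enlarged set is therefore still thin. ∎

*Lemma 4: (Unclear rounds are rare and scattered):* Let $c_0=16(\Delta+2)$. There is a constant $\Gamma$, depending only on $\Delta$, such that the following hold when $\Gamma\varepsilon\le\frac12$.

(i) A given round fails to be clear at $i$ with probability at most $2\Gamma\varepsilon$.

(ii) If a window $[s,s+w-1]$ is jammed at $i$, then $F$ contains a member of a fixed family of weight at most $2(\Gamma\varepsilon)^{w/(16c_0)}$. Its members involve only rounds in $[s-4\rho,s+w+2]$ and agents within $\rho$ arcs upstream of $i$. •

*Proof:* Suppose round $t$ is not clear because of a contour with $m$ cells. One fault spoils at most $4(\Delta+2)$ cells. So $F$ contains $k=\lceil m/c_0\rceil$ of the at most $4m$ agent–round pairs that can spoil this contour. Call such a $k$-set a witness.

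The contour lies in rows $h\le m-1$. Hence there are at most $27^m(3\Delta)^m16^m$ choices of the contour, the relevant part of the walk and schedule, and the subset. Summing over $m\le c_0k$, there are at most $\Gamma_1^k$ possible witnesses of size $k$, where $\Gamma_1=2(1296\Delta)^{c_0}$. Each lies in rounds $(t+3-4c_0k,\,t+3]$, and none precedes round $t-4\rho$. Summing $(\Gamma_1\varepsilon)^k$ over $k\ge1$ proves (i).

For (ii), take the latest unclear round $t_1$ of the window and a witness for it, of size $k_1$. Discard the rounds in $(t_1-4c_0k_1,t_1]$ and repeat. The chosen witnesses occupy disjoint time intervals. Their total size $k$ satisfies $4c_0k\ge w/4$.

There are at most $2^w$ choices of the rounds $t_1,t_2,\dots$, at most $2^k$ choices of the sizes, and at most $\Gamma_1^k$ choices of the witnesses. So there are at most $\Gamma^k$ possible unions of size $k$, with $\Gamma=2^{16c_0+1}\Gamma_1$. Sum $(\Gamma\varepsilon)^k$ over $k\ge w/(16c_0)$. ∎

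### B. Links and routes

We return to Algorithm 1. Regard links, and also routes, as arcs from their first agent to their last.

*Lemma 5: (Good seeds):* Let $\nu^5\le N\le n$. With probability at least $1-2^{-\nu}$ over the seeds:

- the labels are distinct;
- the multigraph of routes is balanced and connected, with degrees $d_i\in[1,2d]$;
- no agent occurs more than $\mu=300d\nu^6$ times among the link endpoints along any one route. •

*Proof:* The labels are distinct almost surely.

*Links.* For each pairing index, every arc on a long cycle begins one link and ends one link. Hence the multigraph of links is balanced.

A given trail of $\rho$ arcs follows the $k$-th pairings with probability at least $\Delta^{-\rho}$, independently over $k$. So every such trail is a link, except with probability at most $n\Delta^\rho e^{-3\nu}\le2^{-\nu-1}$. Assume this from now on.

Let $x\to y$ be an arc with $x\ne y$. Take the $\rho-1$ arcs preceding it on an Euler tour of the network with the designated loops removed. Appending either the designated loop at $x$ or the arc $x\to y$ gives a trail. Thus $x$ and $y$ are ends of links with a common origin, and the multigraph of links is connected.

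*Routes.* For each of the two route lengths, every link begins one route and ends one route. This gives balance and the degree bounds. Every link is also the last link of some sequence, and the two routes from that sequence end at the link's two endpoints. This gives connectivity.

*Visits.* Condition on the pairings. The matchings are uniform and independent across positions. After its first link, a route is therefore a simple random walk on the multigraph of links. Let $P$ be its transition matrix.

Fix an agent $v$. Put $\theta=1-1/L$ and $g(x)=\sum_{t\ge0}\theta^tP^t(x,v)$, so that $(I-\theta P)g$ is the indicator of $v$. Multiply by $\deg(x)g(x)$, sum over $x$, and use balance:

$$\frac1L\sum_x\deg(x)g(x)^2+\frac\theta2\sum_{\text{links }x\to y}\big(g(x)-g(y)\big)^2=\deg(v)g(v)\le d\,g(v).$$

Take a weakly connected set of $\sqrt L=\nu^5$ agents containing $v$. By the first term, one of them, say $y$, has $g(y)^2\le d\,g(v)\sqrt L$. The second term and the Cauchy–Schwarz inequality along a path in the set give $(g(v)-g(y))^2\le4d\,g(v)\sqrt L$. Together these yield $g(v)\le9d\sqrt L$.

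Since $\theta^L\ge\frac14$, a walk started at $v$ visits $v$ at most $36d\nu^5$ times in expectation during times $0,\dots,L$. By Markov's inequality and the strong Markov property, a walk from any start makes more than $4\nu\cdot72d\nu^5$ visits with probability at most $2^{-4\nu}$. A union bound over at most $nd$ sequences and $n$ agents gives a failure probability of at most $2^{-\nu-1}$. The origin adds at most one visit. ∎

Fix good seeds. *In a clear round, an agent identifies its links correctly.* Indeed, on a long cycle all the walks used in the test are trails, so Lemma 3(a) gives the true, distinct names. On a cycle of length $\ell<\rho$, the walks with $1$ and $\ell+1$ arcs are admissible and give the same name.

Call a packet *good for $J$* if all its copies computed in clear rounds lie in $J$. By the previous paragraph and Lemma 3(b), a good packet whose window is not jammed yields a good packet at the next agent of its route.

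Let a route have successive link endpoints $w_0,\dots,w_\ell$, where $\ell\in\{L,L+1\}$. Its *site* $(h,z)$ is the window of $\rho+1$ rounds at $w_h$ that starts at $z-2\rho(\ell-h)$. We call $z$ the *column* of the site.

- The route is *overloaded at $s$* if more than $L/(8d)$ of its sites in columns $s-L+1,\dots,s$ are jammed.
- Stamp $s$ is *safe* at $i$ if no route ending at $i$ has a jammed site in column $s$.

Put $T=(2\rho+1)(L+1)$, and define $\varepsilon_0$ by $(\Gamma\varepsilon_0)^{1/(32c_0)}=\frac12\Delta^{-100}$.

*Lemma 6: (Transmission along a route):* Let $\varepsilon\le\varepsilon_0$.

(i) For $s>T+4\rho$, stamp $s$ is unsafe at a given agent with probability at most $\varepsilon$. A given route is overloaded at $s$ with probability at most $\varepsilon2^{-6\nu}$.

(ii) Let $s>2T+4\rho$ be safe at $i$, and suppose no route is overloaded at any stamp in $[s-T,s]$. Consider a route from $v$ to $i$. If the price packets of $v$ with safe stamps in $[s-T,s-1]$ are good for $J$, then the median of this route with stamp $s$ is good for $J$. •

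*Proof:* (i) By Lemma 4, each site has a witness family of weight at most $\eta=2(\Gamma\varepsilon)^{(\rho+1)/(16c_0)}$. We have $L^2\le\Delta^{100(\rho+1)}$, and $\rho+1\ge32c_0$ for large $\nu_0$. Hence, again for large $\nu_0$,

$$3L^2\eta\le6\Gamma\varepsilon\,2^{-(\rho+1)}\le\varepsilon .$$

A stamp is therefore unsafe with probability at most $2d(L+2)\eta\le\varepsilon$.

Say that two sites interact if the regions of agents and rounds assigned to them by Lemma 4(ii) intersect. For a given site, there are at most $\Delta^{2\rho}$ choices of the other site's agent and at most $17\rho$ choices of its starting round. By Lemma 5, a site thus interacts with at most $17\rho\Delta^{2\rho}\mu$ sites of the same route, itself included.

An overloaded route consequently has $k$ jammed sites, no two of which interact, where

$$k=\Big\lceil\frac{L}{136\,d\rho\Delta^{2\rho}\mu}\Big\rceil .$$

The denominator is $O(\rho\Delta^{4\rho}\nu^8)=o(\nu^9)$, so $k\ge6\nu+1$ for large $\nu_0$. The witnesses of these sites are disjoint, so their weights multiply. There are at most $3L^2$ sites to choose from. The probability is therefore at most $(3L^2\eta)^k\le\varepsilon2^{-6\nu}$.

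(ii) Track $a$ passes through the sites $(h,\,s-\max\{a-h,0\})$. Different tracks share no site outside column $s$, and that column has no jammed site. Hence at most $L/(8d)<L/4$ tracks meet a jammed site.

The tracks start from $L$ consecutive stamps at $v$, all in $[s-T,s-1]$. At most $2d$ routes end at $v$, and none is overloaded, so at most $L/4$ of these stamps are unsafe.

Thus more than half of the tracks start good for $J$ and remain so. In each clear round, their median lies in $J$. ∎

### C. Convergence

Put $e_k=\frac23\kappa^2+6\big(1-\frac{\alpha\kappa}{2d}\big)^k$ and $k^*=\big\lceil\frac{2d}{\alpha\kappa}\ln\frac6{\kappa^2}\big\rceil$.

*Lemma 7: (Price update):* There are $x^\circ\in[-3,3]^N$ and a $\delta$-solution $p^\circ$ with the following property. Suppose that, for every route ending at $i$, the median is within $e_k$ of the entry of $x^\circ$ at the route's origin. Then $|x_i-x_i^\circ|\le e_{k+1}$. If also $k\ge k^*$, then $|\phi_i(z_i)-p_i^\circ|\le\delta$. •

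*Proof:* Let $\psi_i(\lambda)=\phi_i(\lambda)-u_i+\kappa\lambda$. Its slopes lie in $[\kappa,2/\kappa]$. By feasibility, $\sum_i\psi_i$ has a unique zero $\lambda^*\in[-2,2]$. Put $p_i^\circ=\phi_i(\lambda^*)$. Then $\sum_i(p_i^\circ-u_i)=-N\kappa\lambda^*$, so $p^\circ$ is a $\delta$-solution by Lemma 2.

Let $W$ be the matrix that averages over incoming routes, and let $b_i=\psi_i(\lambda^*)/d_i$. The matrix $W$ is irreducible with stationary weights $d_i$, and $\sum_id_ib_i=0$. So $(I-W)\chi=b$ has a solution with $\min_i\chi_i=0$.

To bound $\chi$, consider two consecutive distinct values of its entries, and let $S$ be the set of agents at or above the larger one. By balance,

$$2N\ge\sum_{i\in S}d_ib_i=\sum_{\text{routes leaving }S}\chi_{\text{origin}}-\sum_{\text{routes entering }S}\chi_{\text{origin}} .$$

The last two sums have the same positive number of terms. The gap between the two values is thus at most $2N$. It follows that $0\le\alpha\chi_i\le2\alpha n^2=\kappa^4/3$.

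Set $x^\circ=\lambda^*\mathbf 1-\alpha\chi$ and $z^\circ=Wx^\circ=x^\circ+\alpha b$. Then $|z_i^\circ-\lambda^*|\le\kappa^4/3$. Writing $\alpha_i=\alpha/d_i$,

$$|z_i^\circ-\alpha_i\psi_i(z_i^\circ)-x_i^\circ|=\alpha_i|\psi_i(\lambda^*)-\psi_i(z_i^\circ)|\le\alpha_i\kappa\cdot\tfrac23\kappa^2 .$$

The map $z\mapsto z-\alpha_i\psi_i(z)$ has slopes in $[0,1-\alpha_i\kappa]$, and $|z_i-z_i^\circ|\le e_k$. The projection in (2) does not increase the distance to $x_i^\circ$. Therefore

$$|x_i-x_i^\circ|\le(1-\alpha_i\kappa)e_k+\alpha_i\kappa\cdot\tfrac23\kappa^2\le e_{k+1}.$$

For $k\ge k^*$ we have $|z_i-\lambda^*|\le e_k+\kappa^4/3\le2\kappa^2$, and so $|\phi_i(z_i)-p_i^\circ|\le2\kappa\le\delta$. ∎

**Theorem 1:** *(Size-independent stability of the* RELAYED PRICE *algorithm):* For each $\Delta\ge2$ there are constants $\varepsilon_0>0$, $C$, and $\nu_0$ with the following property. Let $\delta\in(0,\frac12]$ and $\nu=\max\{\nu_0,\lceil\log_2(n/\delta)\rceil\}$. Take any balanced network with $\nu^5\le N\le n$ agents.

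With probability at least $1-\delta/n$ over the seeds, every problem satisfying Assumption 1 has a $\delta$-solution $p^\circ$ such that

$$\mathbb P\big(|p_i(t)-p_i^\circ|>\delta\big)\le C\varepsilon\qquad\text{for all }i\in\mathcal V\text{ and }t\ge t_0 .\tag{3}$$

This holds for every initial state, every fault set of rate $\varepsilon\le\varepsilon_0$, and every choice of corrupted values. Here $t_0=O(n^2\delta^{-5}\nu^{13})$, and each agent uses $O(\nu^{22})$ registers. •

*Proof:* Fix seeds as in Lemma 5. That event does not involve the problem data. Put $t_0=(k^*+2)T+4\rho+1$, which has the stated order. Given $t\ge t_0$, let $s_0=t-(k^*+1)T$, so that $s_0>T+4\rho$.

There are at most $2nd\,t_0\le2^{6\nu}$ pairs consisting of a route and a stamp in $[s_0,t]$. By Lemmas 4(i) and 6(i), the following all hold with probability at least $1-(2\Gamma+2)\varepsilon$:

- no route is overloaded at any stamp in $[s_0,t]$;
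- stamp $t$ is safe at $i$;
- round $t$ is clear at $i$.

On this event we claim, for each $k\le k^*$, that every agent $v$ has price packets good for $[x_v^\circ-e_k,\,x_v^\circ+e_k]$ at all its safe stamps in $[s_0+kT,t]$. For $k=0$ this follows from the projection in (2), whatever the earlier states were. Lemmas 6(ii) and 7 give the step from $k$ to $k+1$.

Apply the same two lemmas once more, with $k=k^*$, to copy $0$ of stamp $t$ at agent $i$. This gives $|p_i(t)-p_i^\circ|\le\delta$. ∎

*Remark 2:* The order $\varepsilon$ in (3) cannot be improved, because an agent that is hit can output anything. If allocations are physically limited to their boxes, (3) bounds both the expected imbalance and the expected excess cost by $(2\delta+C\varepsilon)N$. Since the initial state is arbitrary, the guarantee resumes $t_0$ rounds after any change in costs or resources. •

### D. Unbalanced networks

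Without balance, a random walk can be trapped for a long time, and the proof of Lemma 5 fails. We instead use Lemmas 3 and 4 at a single, larger scale.

**Theorem 2:** *(Arbitrary bounded-degree digraphs):* For each $\Delta\ge2$ and $\gamma\in(0,1)$ there are constants $\varepsilon_0>0$, $C$, and $n_0$ with the following property. Given $n\ge n_0$, $D\le n$, and $\delta\in[1/n,\frac12]$, there is one time-invariant rule, using read-only random seeds, $O(n^\gamma\delta^{-8})$ registers, and $O(1/\delta)$ evaluations per round, for which the following holds.

Take any network of diameter at most $D$ with $n^\gamma\le N\le n$ agents, and any problem satisfying Assumption 1. With probability at least $1-1/n$ over the seeds, (3) holds for some $\delta$-solution $p^\circ$, with $t_0=O(D\delta^{-3}\log^2n)$, for all initial states, fault sets of rate $\varepsilon\le\varepsilon_0$, and corrupted values. The implied constants depend on $\Delta$ and $\gamma$. •

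*Proof: Communication.* Let $\rho$ be the largest even integer with $(4\Delta)^\rho\le n^{\gamma/2}$. Agents relay along all walks of at most $\rho$ arcs, indexed by their sequences of input ports, and decode with the schedule $o_h=h$.

Each agent has a random label. It accepts a walk of length in $[\rho/2,\rho]$ if the labels decoded along it, together with its own, are distinct. In a clear round it accepts exactly the walks of these lengths with no repeated agent. Indeed, the shortest terminal segment containing a repetition is admissible, so Lemma 3(a) reveals the repetition.

Any agent $v$ reaches any agent $i$ through at most $2D$ such walks. To see this, use $N>2\Delta^\rho$ to choose an agent $w$ at distance more than $\rho$ from $v$ and more than $\rho$ to $i$. Then cut shortest paths from $v$ to $w$ and from $w$ to $i$ into pieces with lengths in $[\rho/2,\rho]$.

*Seeds.* Put $\beta=\kappa^3/3$. Take a grid in $[-2,2]$ that includes the endpoints and has $O(\kappa^{-2})$ points with spacing at most $\kappa^2$. Consider the vectors $\omega^u=(1+u_i)_i$ and, for each grid price $\lambda$, $\omega^\lambda=(1+\phi_i(\lambda))_i$.

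Agent $i$ holds independent unit exponential variables $E_{i,1},\dots,E_{i,R}$. For each such vector $\omega$, put $\xi_{i,r}=\ln(E_{i,r}/\omega_i)$. The variables $\min_i\xi_{i,r}$ are independent over $r$ and distributed as $\ln E-\ln\sum_i\omega_i$, with $E$ a unit exponential.

The variable $\ln E$ has a finite moment generating function near zero. Chernoff and union bounds therefore give $R=O(\beta^{-2}\log n)$ and $1\le\Lambda=O(\log n)$ such that, with probability at least $1-1/n$, all $|\xi_{i,r}|\le\Lambda$ and every $\omega$ satisfies

$$\Big|\frac1R\sum_r\min_i\xi_{i,r}+\ln\sum_i\omega_i-\mathbb E\ln E\Big|\le\beta .\tag{4}$$

*Iteration.* Put $\zeta=\beta/(2D)$. For each pair $(\omega,r)$, which we drop from the notation, agent $i$ originates

$$y_i=\max\big\{-\Lambda,\ \min\{\xi_i,\ \zeta+\hat y_i\}\big\}.$$

Here $\hat y_i$ is the least value decoded along an accepted walk, or $+\infty$ if there is none. This takes $O((4\Delta)^\rho\kappa^{-2}R)=O(n^\gamma\delta^{-8})$ registers.

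Let $\xi_*=\min_i\xi_i$. Consider the $\lceil2\Lambda/\zeta\rceil+1$ blocks of $2\rho$ rounds that end at time $t$. Suppose that, within them, no window of length between $\rho/2$ and $\rho+1$ is jammed at any agent. By Lemma 3(b) and induction, in clear rounds after $k$ blocks:

- $y_i\ge\min\{\xi_*,\,-\Lambda+k\zeta\}$;
- $y_i\le\xi_*+k'\zeta$ whenever a minimizing agent reaches $i$ through $k'\le k$ accepted walks.

Hence $y_i(t)\in[\xi_*,\xi_*+\beta]$ if $t$ is clear at $i$.

For large $n$ there are at most $n^6$ windows to consider. Each is jammed with probability at most $2(\Gamma\varepsilon)^{\rho/(32c_0)}$. Since $\rho$ is proportional to $\log n$, the total is at most $\varepsilon$ when $\varepsilon_0$ is small and $n_0$ is large. By Lemma 4(i), the overall failure probability is at most $(2\Gamma+1)\varepsilon$.

*Allocation.* The function

$$G(\lambda)=\ln\sum_i(1+\phi_i(\lambda))-\ln\sum_i(1+u_i)+\kappa\lambda$$

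has slopes at least $\kappa$ and a zero $\lambda^*\in[-2,2]$. Put $p_i^\circ=\phi_i(\lambda^*)$. Then

$$\sum_i(p_i^\circ-u_i)=(e^{-\kappa\lambda^*}-1)\sum_i(1+u_i).$$

This has magnitude at most $5\kappa N=\delta N$, and its product with $\lambda^*$ is nonpositive. So $p^\circ$ is a $\delta$-solution by Lemma 2.

Agent $i$ estimates $G(\lambda)$ by the mean of its values $y_i$ for $\omega^u$, minus their mean for $\omega^\lambda$, plus $\kappa\lambda$. By (4), the error is at most $3\beta=\kappa^3$. The agent selects the least grid price with a nonnegative estimate, or the price $2$ if there is none. That price is within $2\kappa^2$ of $\lambda^*$. The agent's response to it is therefore within $2\kappa\le\delta$ of $p_i^\circ$. ∎

## V. Application: Economic Dispatch on Rings and Stars

Consider identical generators with $f_i(p)=p^2/2$ on $[0,1]$ and local demands $u_i$. The optimal output of each is the mean demand $\operatorname{Avg}(u)$. The entries of $p^\circ$ in Theorem 1 are equal, so they lie within $\delta$ of $\operatorname{Avg}(u)$. Each generator is thus within $2\delta$ of its optimum with probability at least $1-C\varepsilon$.

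This example shows what other algorithms and other networks cannot achieve. Many consensus and primal-dual methods are linear on quadratic costs when the boxes are inactive.

*Proposition 1: (Linear algorithms on a ring):* Let $N$ be a multiple of $8$. Let $u_i=1$ on $N/2$ consecutive agents of a ring and $u_i=0$ elsewhere. Consider

$$\mathbf x(t)=A\mathbf x(t-1)+Bu,\qquad \mathbf x(0)=0,\qquad p_i=c_i^\top\mathbf x_i,$$

with local states of any dimension, where $A$ couples only neighbors and $B$ is block diagonal. Suppose the fault-free outputs are bounded in magnitude by $K$. Let each agent be reset to zero independently with probability $\varepsilon$ in each round. Then at least $N/4$ agents satisfy $|\mathbb E\,p_i(t)|\le Ke^{-\varepsilon N/8}$ for all $t$, although their optimum is $\frac12$. •

*Proof:* We have $\mathbb E\,\mathbf x(t)=(1-\varepsilon)(A\,\mathbb E\,\mathbf x(t-1)+Bu)$. If $y(k)$ denotes the fault-free output of agent $i$, then

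$$\mathbb E\,p_i(t)=\sum_{k=1}^t(1-\varepsilon)^k\big(y(k)-y(k-1)\big)=(1-\varepsilon)^ty(t)+\varepsilon\sum_{k<t}(1-\varepsilon)^ky(k).$$

At least $N/4$ agents are farther than $N/8$ from the support of $u$. For them, $y(k)=0$ when $k\le N/8$, and the bound follows. ∎

Such algorithms therefore have mean error at least $\frac14$ at those agents once $\varepsilon\ge8\ln(4K)/N$.

*Proposition 2: (The degree bound in Theorem 1 is needed):* For every $\varepsilon\in(0,1)$, the following holds on all sufficiently large undirected stars and at all sufficiently late times $t$. For any algorithm, even with unlimited memory and a clock, there are demands $u\in\{0,1\}^N$ and a fault set of rate $\varepsilon$ for which the hub's error at time $t$ is at least $1/(2N)$ with probability at least $\frac12$. •

*Proof:* Let $k=\lceil2/\varepsilon\rceil$ and $m=\lceil(2/\varepsilon)^k\rceil$. Assume $N-1\ge(2/\varepsilon)^{km}$ and $t\ge km$. Divide the last $km$ rounds into $m$ windows of length $k$.

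The set $F_1$ hits the hub throughout a uniformly chosen window, and hits each leaf in an independent uniform round of that window. Independently, $F_2$ hits one uniformly chosen leaf $j$ in all $km$ rounds. Each set has rate $\varepsilon/2$. Summing over the ways to split a set between them shows that $F_1\cup F_2$ has rate $\varepsilon$.

Let every hit set the state and messages to zero. Then $F_1$ erases all information exchanged earlier, and $F_2$ silences $j$ from that point on. The hub's output at time $t$ thus does not depend on $u_j$.

Draw $u$ uniformly. Given everything except $u_j$, the optimum takes two equally likely values that differ by $1/N$. The claim holds on average over $u$, and hence for some $u$. ∎

On bounded-degree balanced networks, Theorem 1 with $\delta=1/(5n)$ gives an error below $1/(2N)$ with probability at least $1-C\varepsilon$.

## VI. Conclusions

On large synchronous networks of bounded degree, agents with read-only random seeds can maintain a nearly optimal allocation from cost evaluations alone while their whole memories are corrupted at a small constant rate. They need neither initialization nor knowledge of the topology. Polylogarithmic memory suffices on balanced digraphs, and for fixed accuracy an arbitrarily small power of $n$ suffices on unbalanced ones.

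These results establish possibility only. The tolerated rate is extremely small, and the minimum network size and the logarithmic exponents are large. We have not treated asynchronous operation or measurement noise that is present in every round. It remains open whether polylogarithmic memory suffices without balance, and whether constant memory suffices for fixed accuracy.
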